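# Forecasting the Regression Error: Minimax Optimal Policy Optimization in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Optimization (PO) attains $\sqrt K$ regret over $K$ episodes of a linear Markov Decision Process (MDP), but its known dependence on the dimension $d$ and the horizon $H$ is not tight. Cassel and Rosenberg (2024) proved a bound of $\widetilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K\log A})$, where $A$ is the number of actions. We give a polynomial-time PO algorithm whose regret is
$$\widetilde O\Big(\sqrt{dH^3K\min\{d,\log A\}}\Big),$$
plus a term that is polynomial in $d,H$ and polylogarithmic in $K$. We also prove a matching lower bound for every $A\ge2$. The result covers adversarial losses with full information and stochastic losses with bandit feedback. For stochastic losses and $\log A\ll d$, it also improves the $\widetilde O(d\sqrt{H^3K})$ leading term of the best value-based methods. The algorithm forecasts the error of its own least-squares estimates, and needs optimism only in total over the episodes.

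## 1 Introduction

Policy Optimization (PO) methods update the action distribution of each state separately, using an estimate of the Q-function. They therefore apply to large state spaces and to losses that change over time. The basic model for studying them under function approximation is the linear MDP (Jin et al., 2020).

Sherman et al. (2024) obtained the first $\sqrt K$ regret bound for PO in this model, using a reward-free warm-up. Cassel and Rosenberg (2024) replaced the warm-up by a contraction of the features. Their algorithm, CFPO, has regret $\widetilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K\log A})$. This exceeds the $\Omega(d\sqrt{H^3K})$ lower bound of Zhou et al. (2021) by at least $\sqrt{dH}$. That lower bound also uses exponentially many actions, so it leaves room for a better dependence on $d$ when $A$ is moderate.

In this paper we determine the minimax regret, up to logarithmic factors and for $K$ above a polynomial threshold, in both settings treated by CFPO:

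1. **Adversarial losses with full information.** An adaptive adversary selects each loss function, and the agent sees all of it after the episode.
2. **Stochastic losses with bandit feedback.** The mean loss is fixed, and the agent sees noisy losses along its trajectory only.

Our algorithm, Error Forecasting Policy Optimization (EFPO), has regret
$$\widetilde O\Big(\sqrt{dH^3K\min\{d,\log A\}}+d^{14}H^{10}\Big).$$
The table compares its leading term with the best earlier bounds known to us.

| | Adversarial, full information | Stochastic, bandit |
|---|---|---|
| Cassel and Rosenberg (2024) | $\sqrt{d^3H^4K}+\sqrt{dH^5K\log A}$ | same |
| He et al. (2023); Agarwal et al. (2023) | not covered | $d\sqrt{H^3K}$ |
| **This paper, upper and lower bound** | $\sqrt{dH^3K\min\{d,\log A\}}$ | same |

The gain over CFPO is at least $\sqrt{dH}$ for every action set, and at least $d\sqrt H$ for polynomially many actions, up to logarithms. Our additive term is large, and we have not tried to optimize it.

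### 1.1 Related work

**Policy optimization in tabular MDPs.** Regret bounds for PO go back to Even-Dar et al. (2009). Unknown transitions were treated by Shani et al. (2020), Luo et al. (2021) and Tiapkin et al. (2025). Li and Tsuchiya (2026a) removed a horizon factor that separated PO from occupancy-measure methods. Near-minimax bounds for tabular adversarial MDPs were then given by Li and Tsuchiya (2026b) and Zhang (2026). The tabular bounds grow with the number of states.

**Policy optimization in linear MDPs.** The closest work is Cassel and Rosenberg (2024). From it we take the idea of shrinking uncertain features, which keeps the values bounded and the policies simple. For adversarial losses with bandit feedback, which we do not treat, efficient $\sqrt K$ algorithms were found by Liu et al. (2026), Kulkarni et al. (2026) and Levy et al. (2026). The best of their bounds is $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$. The last two works estimate on-policy quantities from nearby episodes, using the fact that the policy moves slowly. We do the same.

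**Other methods under linear function approximation.** The law of total variance (Azar et al., 2017) and variance-weighted regression (Zhou et al., 2021) lead to $\widetilde O(d\sqrt{H^3K})$ regret in linear MDPs with fixed losses (He et al., 2023; Agarwal et al., 2023). The same rate is known for adversarial linear mixture MDPs, a different model (He et al., 2022). In linear contextual bandits, finitely many actions allow a $\sqrt d$ dependence (Chu et al., 2011). We know of no earlier result of that kind for online learning in general linear MDPs.

**Tools from online learning.** Our forecaster is an instance of approachability and defensive forecasting (Blackwell, 1956; Vovk et al., 2005; Lee et al., 2022), with a grid of learning rates as in Koolen and van Erven (2015). It uses a residual estimator of the doubly robust type (Dudík et al., 2011). Bonuses that move an error from the comparator to the learner appear in Luo et al. (2021) and Zimmert and Lattimore (2022). Soft value backups come from entropy-regularized MDPs (Neu et al., 2017). Our contribution is to use these tools to remove the regression confidence radius from the leading term of the regret.

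## 2 Problem setup

**Episodic linear MDP.** There is a finite state space $\mathcal X$, whose size never enters our bounds, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H$ and an initial state $x_1$. Losses lie in $[0,1]$. For a known map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$, the transitions are $P_h(x'\mid x,a)=\phi(x,a)^\top\psi_h(x')$. The mean loss at step $h$ of episode $k$ is $\phi(x,a)^\top\theta_h^k$. As in Cassel and Rosenberg (2024), we assume
$$\|\phi(x,a)\|\le1,\qquad \|\theta_h^k\|\le\sqrt d,\qquad \Big\|\sum_{x}|\psi_h(x)|\Big\|\le\sqrt d .$$

**Interaction protocol and regret.** In episode $k\in[K]$ the agent plays a Markov policy $\pi^k$. It observes the trajectory $(x_h^k,a_h^k)_{h\in[H]}$ and the incurred losses $(\ell_h^k)_{h\in[H]}$.

In the adversarial setting, $\theta^k$ is chosen before the trajectory is drawn and may depend on the entire past. The losses equal their means, and $\theta^k$ is revealed after the episode. In the stochastic setting, $\theta_h^k=\theta_h$ is unknown, and $\ell_h^k$ has conditional mean $\phi(x_h^k,a_h^k)^\top\theta_h$.

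Let $V_1^{k,\pi}(x_1)$ be the expected total loss of $\pi$ in episode $k$, and let $\pi^\star$ minimize its sum over $k$. Then
$$\mathrm{Regret}=\sum_{k=1}^K\Big(V_1^{k,\pi^k}(x_1)-V_1^{k,\pi^\star}(x_1)\Big).$$

**Notation.** Write $\phi_h^k=\phi(x_h^k,a_h^k)$ and $\|v\|_M^2=v^\top Mv$. For $V:\mathcal X\to\mathbb R$, let
$$\psi_hV=\sum_x\psi_h(x)V(x),\qquad P_hV=\phi^\top\psi_hV,\qquad \mathbb V_hV=P_hV^2-(P_hV)^2.$$
For a function $f$ attached to step $h$, we write $\mathbb E_k[f]$ and $\mathbb E_\star[f]$ for its integrals against the law of $(x_h,a_h)$ under $\pi^k$ and $\pi^\star$. The $\sigma$-field $\mathcal F_k$ contains the first $k-1$ episodes and $\theta^k$.

We take $K\ge3$ and $\delta\in(0,1)$, and set
$$L=\log(K/\delta),\qquad \iota=\log(KA/\delta).$$
In our bounds, $O(\cdot)$ hides universal constants and $\widetilde O(\cdot)$ also hides powers of $L$.

## 3 The role of per-episode optimism

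This section explains the design and is not used in the proofs.

The regret of PO has three parts: a mirror descent term, the amount by which the Q-estimates are too low along the learner's trajectories, and the amount by which they are too high along the comparator's. CFPO makes the last part nonpositive in every episode by subtracting the full confidence width of its regression. The radius is $\beta\approx dH$, so the learner pays about $H\beta\sqrt{dK}$.

It is hard to reduce this radius. It must hold uniformly over a class of data-dependent value functions. Moreover, variance weights that suit one episode may be wrong in the next, because the adversary changes the value function.

The regret, however, depends only on sums of errors over episodes. Let $e_k$ be the unknown error vector of the regression at some step, and suppose that we add a forecast $c_k$ to the regression coefficients. We want the sum of $e_k-c_k$ along the learner's features to be small. We also want the sum of $c_k-e_k$ along each fixed feature to be small.

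All these requirements are linear. Any weighted combination of them has the form $v^\top(c_k-e_k)$, and this is nonpositive when $c_k$ minimizes $v^\top c$ over a confidence set for $e_k$. Exponential weights over the requirements then satisfies all of them together. The weights are updated with the fresh sample of episode $k$, so the price is governed by the variance of the current value function under the current policy. The size of the confidence set affects only lower-order terms.

We cannot afford one requirement for every state. We therefore impose them only at states seen early in the run. The total violation is a simple function that vanishes on those states, so linearity of the transitions bounds its expectation under every policy.

## 4 Algorithm and main result

**Parameters.** Let $C$ be a sufficiently large universal constant, and set
$$\beta=CdHL,\qquad \eta=\sqrt{\frac{\iota}{HK}},\qquad \epsilon=\frac{H}{2\sqrt d\,\beta^3},\qquad N=\Big\lceil\frac{CdL}{\epsilon^2}\Big\rceil .$$
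We call $K$ *large* if
$$112\,\eta H^2N\le\epsilon. \tag{1}$$
This holds whenever $K\ge C'd^{23}H^{15}L^{20}\iota$, for a universal constant $C'$. If $K$ is large, set
$$\alpha=\sqrt{\frac{KH}{d}},\quad k_0=\Big\lceil\frac{KH}{\beta^2}\Big\rceil,\quad \mathcal K=\{2k_0+1,\dots,K\},\quad r=\frac1{\epsilon\sqrt K},\quad \kappa=11\sqrt\iota .$$
Otherwise set $\alpha=\beta\sqrt{K/(dL)}$ and $\mathcal K=\emptyset$. In both cases let $\Delta=\beta^2/\alpha$. The forecaster runs in the episodes of $\mathcal K$.

---

**Algorithm 1: Error Forecasting PO (EFPO)**

Let $\pi^1$ be uniform and $\bar\Lambda_h^0=I$. In episode $k$, play $\pi^k$, observe the feedback and set $\hat V_{H+1}^k=0$. Then, for $h=H,\dots,1$:

1. **Lazy covariance.** Let $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$ and $M\gets\bar\Lambda_h^{k-1}$. While $M^{-1/2}\Lambda_h^kM^{-1/2}$ has a unit eigenvector $v$ with eigenvalue above $2$, set $M\gets M+M^{1/2}vv^\top M^{1/2}$. Let $\bar\Lambda_h^k$ be the final $M$, and define
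$$n_h^k=\|\phi\|_{(\bar\Lambda_h^k)^{-1}},\qquad \rho_h^k=\frac1{\max\{1,\beta n_h^k\}},\qquad g_h^k=\min\{1,\alpha(n_h^k)^2\}.$$

2. **Regression.** Let $\hat\psi_h^kV=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V(x_{h+1}^\tau)$. Let $\hat\theta_h^k=\theta_h^k$ under full information, and $\hat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\ell_h^\tau$ under bandit feedback. Set $w_h^k=\hat\theta_h^k+\hat\psi_h^k\hat V_{h+1}^k$.

3. **Correction.** If $k\in\mathcal K$, obtain the function $D_h^k$ from Algorithm 2. Otherwise let $D_h^k=0$.

4. **Backup and policy update.** Define
$$\hat Q_h^k=\rho_h^k\,\phi^\top w_h^k+4-2g_h^k+D_h^k,$$
$$\hat V_h^k(x)=-\frac1\eta\log\sum_a\pi_h^k(a\mid x)e^{-\eta\hat Q_h^k(x,a)},$$
$$\pi_h^{k+1}(a\mid x)=\pi_h^k(a\mid x)\,e^{-\eta(\hat Q_h^k(x,a)-\hat V_h^k(x))}.$$

---

The constant $4$ keeps the estimates nonnegative. Each step $h$ runs its own copy of the following procedure, and we omit $h$ from its variables.

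---

**Algorithm 2: Error forecaster at step $h$**

After episode $k_0$, fix
$$F=\frac\beta r(\bar\Lambda_h^{k_0+1})^{-1/2},\qquad \chi=\big(1-\|F\phi\|^2\big)_+,\qquad z=\chi\,F\phi .$$
Thus $\|z(x,a)\|\le1$. Write $z_\tau=z(x_h^\tau,a_h^\tau)$.

The set $\mathcal I$ of *tests* consists of $0$ and all triples $(\tau,a,j)$ with $\tau\in[k_0]$, $a\in\mathcal A$ and $j\in\{0,\dots,\lceil\log_2(2/\epsilon)\rceil\}$. Initialize $S_{2k_0}=KI$ and $p_{2k_0+1}(i)=1$ for $i\in\mathcal I$. In episode $k\in\mathcal K$:

1. **Variance proxy.** Let $s_k=3$ where $\chi=0$. Elsewhere let
$$s_k=3+2\Big(\phi^\top\hat\psi_h^k\big[(\hat V_{h+1}^k)^2\big]-\big(\phi^\top\hat\psi_h^k\hat V_{h+1}^k\big)^2\Big)_+ .$$

2. **Recent moments.** Set
$$\hat\mu_k=\frac1N\sum_{\tau=k-N}^{k-1}z_\tau,\qquad \hat\Sigma_k=\epsilon^2I+\frac1N\sum_{\tau=k-N}^{k-1}\frac{z_\tau z_\tau^\top}{s_k(x_h^\tau,a_h^\tau)},\qquad S_k=S_{k-1}+\hat\Sigma_k^{-1}.$$

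3. **Forecast.** Let $u_k^0=-\eta\hat\mu_k$ and $u_k^{(\tau,a,j)}=2^{-j}\sqrt{\iota/K}\,z(x_h^\tau,a)$. Set
$$v_k=\sum_{i\in\mathcal I}p_k(i)u_k^i,\qquad c_k=-r\,v_k/\|v_k\|\quad(c_k=0\text{ if }v_k=0).$$

4. **Output.** With $b_k=\kappa(\|z\|_{S_k}-\|z\|_{S_{k-1}})$, output
$$D_h^k=z^\top c_k-b_k+(1-\chi)\Delta .$$

5. **Update.** Compute
$$y_k=\chi(x_h^k,a_h^k)\big(\ell_h^k+\hat V_{h+1}^k(x_{h+1}^k)-(\phi_h^k)^\top w_h^k\big),\qquad \xi_k=\frac{\hat\Sigma_k^{-1}z_k\,y_k}{s_k(x_h^k,a_h^k)},$$
$$p_{k+1}(i)=p_k(i)\exp\Big((u_k^i)^\top(c_k-\xi_k)-3\|u_k^i\|^2_{\hat\Sigma_k^{-1}}\Big).$$

---

Within episode $k$, only the last update uses trajectory $k$. Hence $w_h^k$, $\hat Q_h^k$, $\hat V_h^k$, $s_k$, $\hat\Sigma_k$, $u_k^i$ and $c_k$ are all $\mathcal F_k$-measurable. Functions are evaluated only at visited states, and there are $O(KA\log K)$ tests per step. The running time is therefore polynomial in $d,H,K,A$.

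**Theorem 1.** *In both settings, EFPO satisfies the following with probability at least $1-\delta$.*

*(a) If $K$ is large, and in particular if $K\ge C'd^{23}H^{15}L^{20}\iota$, then*
$$\mathrm{Regret}=O\Big(\sqrt{dH^3K\,\log(K/\delta)\,\log(KA/\delta)}\Big).$$

*(b) Otherwise,*
$$\mathrm{Regret}=O\Big(\sqrt{d^3H^4KL^3}+\sqrt{H^3K\iota}+d^3H^4L^3\Big).$$

**Corollary 2.** *For every $K$, after nearly identical actions are merged, EFPO has with probability at least $1-\delta$*
$$\mathrm{Regret}=\widetilde O\Big(\sqrt{dH^3K\min\{d,\log A\}}+d^{14}H^{10}\Big).$$

**Theorem 3.** *Let $d,H\ge4$, $A\ge2$ and $K\ge d^2H$. For every algorithm there is a linear MDP with $A$ actions and a fixed, known loss function on which*
$$\mathbb E[\mathrm{Regret}]=\Omega\Big(\sqrt{dH^3K\min\{d,\log A\}}\Big).$$

**Discussion.** EFPO has no pure exploration phase, since its first $2k_0$ episodes are ordinary PO episodes that use the losses. Unlike CFPO, it never resets its policy. The lazy covariance changes by $O(d\log K)$ rank-one terms in total, so the policy has only $O(d^2\log K)$ parameters even without resets.

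Below the threshold, the improvement is modest. Up to logarithms, part (b) keeps the first term of CFPO and the additive term in its full bound, and reduces its second term by $H\sqrt d$. We leave open whether the minimax rate can be reached at a much smaller $K$.

## 5 Analysis

This section proves Theorem 1. Appendix A verifies the parameter inequalities and the good event, and proves Corollary 2. Appendix B proves Theorem 3.

We may assume
$$K\ge\max\{\beta^2,49H\iota\}. \tag{2}$$
If (2) fails, then $K$ is not large (Lemma 10), and $\mathrm{Regret}\le KH\le H\beta^2+7\sqrt{H^3K\iota}$ already proves (b).

Define the exact backup, the regression error and the residual by
$$Q_h^k=\phi^\top(\theta_h^k+\psi_h\hat V_{h+1}^k),\qquad e_h^k=\theta_h^k+\psi_h\hat V_{h+1}^k-w_h^k,\qquad \zeta_h^k=\hat Q_h^k-4-Q_h^k .$$
By Lemma 11, $n_h^k$ is nonincreasing in $k$ and is at least $\|\phi\|_{(\Lambda_h^k)^{-1}}$.

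### 5.1 Forecasting the regression error

Suppose that $K$ is large, and fix $h$. For $k\in\mathcal K$ let
$$\tilde e_k=F^{-1}e_h^k,\qquad \mu_k=\mathbb E_k[z],\qquad \Sigma_k=\mathbb E_k[zz^\top/s_k].$$
Given $\mathcal F_k$ and $(x_h^k,a_h^k)$, the mean of $y_k$ is $z_k^\top\tilde e_k$. We call the pair $(k,h)$ *regular* if the following hold.

- **(R1)** $\|\tilde e_k\|\le r$.
- **(R2)** Given $\mathcal F_k$ and $(x_h^k,a_h^k)=(x,a)$, we have $|y_k|\le8H$ almost surely, and the second moment of $y_k$ is at most $s_k(x,a)$. Also $s_k\le5+2\mathbb V_h\hat V_{h+1}^k$ everywhere.
- **(R3)** $\|\hat\mu_k-\mu_k\|\le\epsilon$ and $\Sigma_k\preceq2\hat\Sigma_k$. Also $|u^\top(\hat\Sigma_k-\Sigma_k)v|\le2\epsilon\|u\|_{\hat\Sigma_k}\|v\|$ for all $u,v$.

Regularity is an $\mathcal F_k$-measurable property.

**Lemma 4 (Forecaster).** *With probability at least $1-\delta/5$, the following holds for every $h$. If $(k,h)$ is regular for all $k\in\mathcal K$, then*
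$$\sum_{k\in\mathcal K}(u_k^i)^\top(c_k-\tilde e_k)\le6\sum_{k\in\mathcal K}\|u_k^i\|^2_{\hat\Sigma_k^{-1}}+4\iota\qquad\text{for all }i\in\mathcal I. \tag{3}$$

*Proof.* Let $(k,h)$ be regular, and let $u$ be $\mathcal F_k$-measurable with $\|u\|\le\sqrt{\iota/K}$. All vectors $\pm u_k^i$ qualify. By (R2) and Lemma 10,
$$|u^\top\xi_k|\le8H\epsilon^{-2}\sqrt{\iota/K}\le1.$$
We have $\mathbb E[\xi_k\mid\mathcal F_k]=\hat\Sigma_k^{-1}\Sigma_k\tilde e_k$ and $\epsilon r=K^{-1/2}$. So (R1) and (R3) give
$$\big|u^\top(\mathbb E[\xi_k\mid\mathcal F_k]-\tilde e_k)\big|=\big|(\hat\Sigma_k^{-1}u)^\top(\Sigma_k-\hat\Sigma_k)\tilde e_k\big|\le\frac{2\|u\|_{\hat\Sigma_k^{-1}}}{\sqrt K}\le\|u\|^2_{\hat\Sigma_k^{-1}}+\frac1K .$$
By (R2) and (R3),
$$\mathbb E[(u^\top\xi_k)^2\mid\mathcal F_k]\le\|\hat\Sigma_k^{-1}u\|^2_{\Sigma_k}\le2\|u\|^2_{\hat\Sigma_k^{-1}}.$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, these bounds imply
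$$\mathbb E\Big[\exp\Big(u^\top(\xi_k-\tilde e_k)-3\|u\|^2_{\hat\Sigma_k^{-1}}\Big)\,\Big|\,\mathcal F_k\Big]\le e^{1/K}. \tag{4}$$

Let $t_i=(u_k^i)^\top(c_k-\tilde e_k)$. Then $|t_i|\le2r\sqrt{\iota/K}\le K^{-1/2}$ by Lemma 10(b). The choice of $c_k$ and (R1) give
$$\sum_ip_k(i)t_i=-r\|v_k\|-v_k^\top\tilde e_k\le0 .$$
Applying (4) with $u=-u_k^i$, we obtain
$$\mathbb E\Big[\sum_ip_{k+1}(i)\,\Big|\,\mathcal F_k\Big]\le e^{1/K}\sum_ip_k(i)(1+t_i+t_i^2)\le e^{2/K}\sum_ip_k(i).$$

Next define $q_{2k_0+1}(i)=1$ and
$$q_{k+1}(i)=q_k(i)\exp\Big((u_k^i)^\top(\xi_k-\tilde e_k)-3\|u_k^i\|^2_{\hat\Sigma_k^{-1}}\Big).$$
By (4), $\mathbb E[q_{k+1}(i)\mid\mathcal F_k]\le e^{1/K}q_k(i)$ when $(k,h)$ is regular.

Let $\Phi_k=\sum_i(p_k(i)+q_k(i))$. Let $I_k$ indicate that $(\tau,h)$ is regular for all $\tau\in\mathcal K$ with $\tau\le k$. This indicator is $\mathcal F_k$-measurable and nonincreasing, so
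$$\mathbb E[I_k\Phi_{k+1}]\le e^{2/K}\,\mathbb E[I_{k-1}\Phi_k].$$
Hence $\mathbb E[I_K\Phi_{K+1}]\le2e^2|\mathcal I|$. We have $|\mathcal I|\le KA/\epsilon$, and $10e^2H/\epsilon\le K$ by Lemma 10. By Markov's inequality, with probability at least $1-\delta/(5H)$,
$$I_K\Phi_{K+1}\le K^2A/\delta\le e^{2\iota}.$$
If $I_K=1$, this gives $\log(p_{K+1}(i)q_{K+1}(i))\le4\iota$ for every $i$, which is (3). A union bound over $h$ finishes the proof. ∎

The following function measures how far the forecasts overshoot at a state:
$$f_h(x)=\max_a\Big(z(x,a)^\top\sum_{k\in\mathcal K}(c_k-\tilde e_k)-\kappa\max\big\{\sqrt K,\|z(x,a)\|_{S_K}\big\}\Big)_+ .$$

**Lemma 5.** *If (3) holds at step $h$, then $f_h(x_h^\tau)=0$ for all $\tau\le k_0$.*

*Proof.* Let $z=z(x_h^\tau,a)$ and $T=\max\{\sqrt K,\|z\|_{S_K}\}$. Since $S_K\preceq K(1+\epsilon^{-2})I$, we have $\sqrt K\le T\le2\sqrt K/\epsilon$. So some test vector equals $\lambda z$, where $\lambda=t\sqrt\iota/T$ and $t\in[1/2,1]$. Dividing (3) by $\lambda$ gives
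$$z^\top\sum_{k\in\mathcal K}(c_k-\tilde e_k)\le6\lambda T^2+4\iota/\lambda=(6t+4/t)\sqrt\iota\,T\le\kappa T. \qquad ∎$$

### 5.2 Regret bound

For any policy $\pi$, telescoping along its trajectory shows that $V_1^{k,\pi}(x_1)-\hat V_1^k(x_1)$ is the expectation under $\pi$ of $\sum_h(Q_h^k-\hat V_h^k)$. We subtract this identity for $\pi^\star$ from the one for $\pi^k$ and substitute $Q_h^k=\hat Q_h^k-4-\zeta_h^k$. This gives
$$\mathrm{Regret}=\underbrace{\sum_{k,h}\mathbb E_k[-\zeta_h^k]}_{(i)\ \text{cost of optimism}}+\underbrace{\sum_{k,h}(\mathbb E_k-\mathbb E_\star)[\hat Q_h^k-\hat V_h^k]}_{(ii)\ \text{mirror descent}}+\underbrace{\sum_{k,h}\mathbb E_\star[\zeta_h^k]}_{(iii)\ \text{optimism}} .$$

We bound these terms deterministically on the *good event*, the intersection of the following events. The last three apply only when $K$ is large.

- $E_1$: for all $k,h$, we have $\|e_h^k\|_{\Lambda_h^k}\le\beta$ and $0\le\hat Q_h^k\le7+P_h\hat V_{h+1}^k\le7(H+1-h)$.
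- $E_2$: for all $h$, we have $\sum_k\mathbb E_k[(n_h^k)^2]\le32dL$.
- $E_3$: every pair in $\mathcal K\times[H]$ is regular.
- $E_4$: for all $h<H$, we have $\|(\psi_h-\hat\psi_h^{k_0+1})f_{h+1}\|_{\Lambda_h^{k_0+1}}\le2Kr\beta$.
- $E_5$: inequality (3) holds at every step.

By Lemma 13, the good event has probability at least $1-\delta$. We assume it for the rest of this section. In particular, $\hat Q_h^k$, $\hat V_h^k$ and $Q_h^k$ take values in $[0,7H]$.

**Lemma 6 (Total variance and mirror descent).** *For every $k$,*
$$\sum_h\mathbb E_k\Big[(\hat Q_h^k-\hat V_h^k)^2+\mathbb V_h\hat V_{h+1}^k\Big]\le98H^2. \tag{5}$$
*Moreover, $(ii)\le99\sqrt{H^3K\iota}$.*

*Proof.* Jensen's inequality gives $\hat V_h^k(x)\le\sum_a\pi_h^k(a\mid x)\hat Q_h^k(x,a)$. Since $\hat V_h^k\ge0$, it follows that $\mathbb E_k[\hat V_h^k(\hat Q_h^k-\hat V_h^k)]\ge0$. The $h$-th term of (5) is therefore at most
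$$\mathbb E_k\big[(\hat Q_h^k)^2-(P_h\hat V_{h+1}^k)^2\big]+\mathbb E_k\big[(\hat V_{h+1}^k)^2\big]-\mathbb E_k\big[(\hat V_h^k)^2\big].$$
By $E_1$, the first expectation is at most $7\cdot14H$. The other two telescope to a nonpositive number. This proves (5).

Let $Y=\hat Q_h^k-\hat V_h^k$. By (2), $\eta|Y|\le7\eta H\le1$. Thus
$$1=\mathbb E_k[e^{-\eta Y}]\le1-\eta\,\mathbb E_k[Y]+\eta^2\,\mathbb E_k[Y^2].$$
So $\mathbb E_k[Y]\le\eta\,\mathbb E_k[Y^2]$, and the $\mathbb E_k$ part of $(ii)$ is at most $98\eta KH^2$.

For the $\mathbb E_\star$ part, the policy update gives, for all $x,a$,
$$\sum_k\big(\hat V_h^k(x)-\hat Q_h^k(x,a)\big)=\frac1\eta\log\frac{\pi_h^{K+1}(a\mid x)}{\pi_h^1(a\mid x)}\le\frac{\log A}{\eta}.$$
Hence $(ii)\le98\eta KH^2+H\iota/\eta=99\sqrt{H^3K\iota}$. ∎

**Optimism and its cost.** We first bound the residual pointwise. We use the inequality
$$\min\{1,\beta n_h^k\}\le g_h^k+\Delta. \tag{6}$$
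It is immediate when $g_h^k=1$, and otherwise follows from $\beta n\le\alpha n^2+\beta^2/\alpha$.

**Lemma 7 (Residuals).** *Let $B=7H\beta^2+3\alpha$. For $k\notin\mathcal K$,*
$$-B(n_h^k)^2-\Delta\le\zeta_h^k\le-g_h^k+\Delta .$$
*For $k\in\mathcal K$,*
$$-B(n_h^k)^2\le\zeta_h^k-\big[z^\top(c_k-\tilde e_k)-b_k\big]\le-g_h^k+2(1-\chi)\Delta .$$

*Proof.* We drop the indices. By definition,
$$\zeta=-(1-\rho)Q-\rho\,\phi^\top e-2g+D .$$
Here $0\le(1-\rho)Q\le7H\beta^2n^2$ and $g\le\alpha n^2$. By $E_1$ and (6), $|\rho\,\phi^\top e|\le\min\{1,\beta n\}\le g+\Delta$. This proves the first claim, since there $D=0$.

Now let $k\in\mathcal K$. Where $\chi>0$ we have $\beta n_h^k\le\beta n_h^{k_0+1}<r\le1$, so $\rho=1$. Hence $\chi\rho\,\phi^\top e=z^\top\tilde e$ everywhere, and
$$\zeta-\big[z^\top(c-\tilde e)-b\big]=-(1-\rho)Q-2g+(1-\chi)(\Delta-\rho\,\phi^\top e).$$
The last term lies between $-g$ and $g+2(1-\chi)\Delta$. ∎

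**Lemma 8 (Optimism).** *If $K$ is large, then $(iii)\le4\sqrt{dH^3K}+12H\sqrt{K\iota}$.*

*Proof.* Write $n_h^\circ=n_h^{k_0+1}$ and $g_h^\circ=g_h^{k_0+1}$. Since $g_h^k$ is nonnegative and nonincreasing in $k$, we have $\sum_kg_h^k\ge k_0g_h^\circ$. Half of this amount pays for the term $(1-\chi)\Delta$, and the other half pays for $f_{h+1}$.

First, Lemma 10(b,c) gives
$$2K\Delta(1-\chi)=2K\Delta\min\{1,(\beta n_h^\circ/r)^2\}\le\tfrac12k_0g_h^\circ .$$
The bonuses telescope to $\sum_{k\in\mathcal K}b_k=\kappa(\|z\|_{S_K}-\sqrt K\|z\|)$. Since $\sqrt K\|z\|\le\min\{\sqrt K,\|z\|_{S_K}\}$, the definition of $f_h$ gives
$$\sum_{k\in\mathcal K}\big[z^\top(c_k-\tilde e_k)-b_k\big]\le f_h+\kappa\sqrt K .$$
Summing the upper bounds of Lemma 7 over $k$, we obtain for all $x,a$
$$\sum_k\zeta_h^k(x,a)\le f_h(x)-\tfrac12k_0g_h^\circ(x,a)+2k_0\Delta+\kappa\sqrt K. \tag{7}$$

Second, Lemma 5 gives $f_1(x_1)=0$ and $\hat\psi_h^{k_0+1}f_{h+1}=0$ for $h<H$. Also $0\le f_{h+1}\le2Kr$ by (R1). Using $E_4$, then (6), then Lemma 10(b,c),
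$$P_hf_{h+1}\le2Kr\min\{1,\beta n_h^\circ\}\le2Kr(g_h^\circ+\Delta)\le\tfrac12k_0g_h^\circ+\sqrt K .$$
This holds pointwise, so $\mathbb E_\star[f_{h+1}]\le\frac12k_0\mathbb E_\star[g_h^\circ]+\sqrt K$ even though $\pi^\star$ depends on the data.

Applying $\mathbb E_\star$ to (7) and summing over $h$ now gives
$$(iii)\le H\big(2k_0\Delta+(\kappa+1)\sqrt K\big).$$
Finally, $k_0\Delta\le2\sqrt{dHK}$ by Lemma 10(c). ∎

**Lemma 9 (Cost of optimism).** *If $K$ is large, then $(i)=O(\sqrt{dH^3KL\iota})$.*

*Proof.* By Lemma 7 and $E_2$,
$$(i)\le32dHLB+2Hk_0\Delta+\sum_h\sum_{k\in\mathcal K}\mu_k^\top(\tilde e_k-c_k)+\sum_h\sum_{k\in\mathcal K}\mathbb E_k[b_k].$$
Lemma 10(b) gives $\Delta\le1/H$, that is, $H\beta^2\le\alpha$. So $B\le10\alpha$, and the first two terms are $O(L\sqrt{dH^3K})$. This suffices because $L\le\iota$.

For the other two terms, (R2) and (5) give
$$\sum_h\sum_{k\in\mathcal K}\mathbb E_k[s_k]\le201KH^2. \tag{8}$$

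*The forecast term.* For any $u$, Cauchy–Schwarz and (R3) give
$$(u^\top\mu_k)^2\le\mathbb E_k[s_k]\,\|u\|^2_{\Sigma_k}\le2\,\mathbb E_k[s_k]\,\|u\|^2_{\hat\Sigma_k}.$$
Thus $\|\mu_k\|^2_{\hat\Sigma_k^{-1}}\le2\mathbb E_k[s_k]$. Also $\|\hat\mu_k-\mu_k\|_{\hat\Sigma_k^{-1}}\le1$ and $s_k\ge1$, so $\|\hat\mu_k\|^2_{\hat\Sigma_k^{-1}}\le6\mathbb E_k[s_k]$.

Replacing $\mu_k$ by $\hat\mu_k$ changes each summand by at most $2r\epsilon=2/\sqrt K$. Inequality (3) for test $0$, together with (8), therefore gives
$$\sum_h\sum_{k\in\mathcal K}\mu_k^\top(\tilde e_k-c_k)\le36\eta\cdot201KH^2+\frac{4H\iota}\eta+2H\sqrt K=O\big(\sqrt{H^3K\iota}\big).$$

*The bonus term.* If $z=0$ then $b_k=0$. Otherwise, by Cauchy–Schwarz,
$$b_k\le\kappa\,\frac{z^\top\hat\Sigma_k^{-1}z}{\|z\|_{S_k}}\le\kappa\,\|\hat\Sigma_k^{-1}z\|_{S_k^{-1}} .$$
Another application of Cauchy–Schwarz, followed by (R3), gives
$$\big(\mathbb E_k[b_k]\big)^2\le\kappa^2\,\mathbb E_k[s_k]\operatorname{tr}\big(S_k^{-1}\hat\Sigma_k^{-1}\Sigma_k\hat\Sigma_k^{-1}\big)\le2\kappa^2\,\mathbb E_k[s_k]\operatorname{tr}\big(S_k^{-1}\hat\Sigma_k^{-1}\big).$$
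Since $\hat\Sigma_k^{-1}=S_k-S_{k-1}$, concavity of $\log\det$ bounds the last trace by $\log\det S_k-\log\det S_{k-1}$. At each step $h$, the traces thus sum to at most $d\log(1+\epsilon^{-2})\le dL$. By Cauchy–Schwarz over $(k,h)$ and (8),
$$\sum_h\sum_{k\in\mathcal K}\mathbb E_k[b_k]\le\kappa\sqrt{402KH^2\cdot HdL}=O\big(\sqrt{dH^3KL\iota}\big). \qquad ∎$$

**Proof of Theorem 1.** Part (a) is the sum of the bounds in Lemmas 6, 8 and 9.

In part (b), $\mathcal K=\emptyset$. Lemma 7 and $E_2$ give $(i)+(iii)\le32dHLB+2KH\Delta$. The choice of $\alpha$ gives
$$dHL\alpha=KH\Delta=H\beta\sqrt{dKL}=O\big(\sqrt{d^3H^4KL^3}\big),$$
and $dH^2L\beta^2=O(d^3H^4L^3)$. Adding Lemma 6 completes the proof. ∎

## Appendix A: Analysis

**Parameters.** The next lemma collects the consequences of (1) that we use.

**Lemma 10.** *If $K$ is large, then $\sqrt K\ge112H\sqrt\iota/\epsilon^3$, and:*

*(a) Inequality (2) holds, and $N\le k_0\le2KH/\beta^2<K/2$.*

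*(b) $\Delta\le r\le\epsilon^2/(112H\sqrt\iota)$.*

*(c) We have*
$$4Kr\le k_0,\qquad 2Kr^2\le\sqrt K,\qquad k_0\Delta\le2\sqrt{dHK},\qquad 4K\Delta\beta^2/r^2\le k_0\alpha.$$

*(d) On every sample path, $|D_h^k|\le1$ for all $k,h$.*

*Proof.* Condition (1) reads $\sqrt K\ge112\sqrt{\iota H^3}\,N/\epsilon$, and $N\ge\epsilon^{-2}$. This gives the first claim. Since $\beta\ge H$, we also have $1/\epsilon\ge\sqrt d\,\beta^2$.

(a) We have $K\ge N^2/\epsilon^2\ge N\beta^2$ and $K\ge112^2H^2\iota$. These imply (2) and $KH/\beta^2\ge N\ge1$. The last inequality follows from $\beta\ge CH$.

(b) We have $\Delta\sqrt K=\beta^2\sqrt{d/H}\le1/\epsilon=r\sqrt K$. The upper bound on $r$ follows from the first claim.

(c) By (b), $4r\le\epsilon\le H/\beta^2$, so $4Kr\le k_0$. Next, $2Kr^2=2/\epsilon^2\le\sqrt K$. By (a), $k_0\Delta\le2KH/\alpha=2\sqrt{dHK}$. Finally, $\beta^2/r^2=KH^2/(4d\beta^4)$, so
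$$\frac{4K\Delta\beta^2}{r^2}=\frac{K^2H^2}{d\alpha\beta^2}=\frac{\alpha KH}{\beta^2}\le\alpha k_0.$$

(d) We have $\hat\Sigma_k\succeq\epsilon^2I$, $S_k\succeq KI$ and $\|z\|\le1$. Hence $0\le b_k\le\kappa/(\epsilon^2\sqrt K)\le11/112$. Also $|z^\top c_k|\le r$ and $\Delta\le r\le1/112$. ∎

**Lazy covariance.**

**Lemma 11.** *The matrices $\bar\Lambda_h^k$ are nondecreasing in $k$ and satisfy $\bar\Lambda_h^k\preceq\Lambda_h^k\preceq2\bar\Lambda_h^k$. At each step $h$, at most $J=\lfloor d\log_2K\rfloor$ rank-one updates occur in the whole run.*

*Proof.* Suppose $M\preceq\Lambda_h^k$ before an update. Then all eigenvalues of $M^{-1/2}\Lambda_h^kM^{-1/2}$ are at least $1$, and that of $v$ exceeds $2$. This matrix therefore dominates $I+vv^\top$, so $M\preceq\Lambda_h^k$ still holds after the update.

Each update doubles $\det M$, and $\det\Lambda_h^k\le K^d$. This bounds the number of updates. The stopping rule gives $\Lambda_h^k\preceq2\bar\Lambda_h^k$. ∎

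**Large action sets.**

*Proof of Corollary 2.* Suppose $A>(3K)^d$. At each state, keep a maximal set of actions whose features are pairwise more than $1/K$ apart, chosen greedily in a fixed order. A volume bound shows that at most $(3K)^d$ actions remain. Repeat actions so that every state has exactly that many.

Let $\pi'$ replace each action of $\pi^\star$ by a kept action whose feature is within $1/K$. The Q-function of $\pi^\star$ is linear in $\phi$, with coefficient norm at most $H\sqrt d$. The telescoping identity of Section 5.2, applied to the value function of $\pi^\star$, shows that $\pi'$ loses at most $H^2\sqrt d/K$ more per episode. Merging thus adds at most $H^2\sqrt d$ to the regret.

We may therefore assume $\iota=\widetilde O(\min\{d,\log A\})$. If $K$ is large, apply Theorem 1(a). Otherwise $K=\widetilde O(d^{24}H^{15})$, and Theorem 1(b) gives $\widetilde O(d^{14}H^{10})$. ∎

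### A.1 Proofs of good event

In this subsection, constants hidden by $O(\cdot)$ do not depend on $C$. By (2), each of $\alpha,\beta^2,d,H$ is at most $K$, and $K\ge C^2H^2$.

**Value classes.** Write $\chi_F(\phi)=(1-\|F\phi\|^2)_+$. Let $\mathcal G$ consist of the following functions on the unit ball:
$$G(\phi)=t+\sum_{j=0}^J\left[\frac{\phi^\top u_j}{\max\{1,\beta\|\phi\|_{M_j^{-1}}\}}-t_j\min\big\{1,\alpha\|\phi\|^2_{M_j^{-1}}\big\}\right]+\chi_F(\phi)\big(\phi^\top u-\|R\phi\|+\|R'\phi\|-t'\big).$$
Here $M_j=I+\sum_{i=1}^jm_im_i^\top$. The scalars $t,t',t_j$, the vectors $u,u_j,m_i\in\mathbb R^d$ and the matrices $F,R,R'\in\mathbb R^{d\times d}$ all have norm at most $K^3$. For $G\in\mathcal G$ let
$$W_G(x)=-\frac1\eta\log\Big(\frac1A\sum_ae^{-\eta G(\phi(x,a))}\Big).$$
Let $\mathcal V=\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$, where:

- $\mathcal V_1$ consists of the $[0,1]$-valued functions of the form $(W_G-W_{G'})/(7H)$ with $G,G'\in\mathcal G$.
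- $\mathcal V_2$ consists of the squares of the functions in $\mathcal V_1$.
- $\mathcal V_3$ consists of the $[0,1]$-valued functions of the following form, where $\phi=\phi(x,a)$ and the parameters have norm at most $K^3$:
$$x\mapsto\max_a\Big(\chi_F(\phi)\,\phi^\top u-\max\{t,\chi_F(\phi)\|R\phi\|\}\Big)_+ .$$

**Lemma 12.** *The class $\mathcal V$ has a $(1/K)$-cover in supremum norm, contained in $\mathcal V$, of size $\exp(O(d^2\log^2K))$.*

*Proof.* Each function has $O(Jd+d^2)=O(d^2\log K)$ real parameters, all in $[-K^3,K^3]$. We check that it is $K^{O(1)}$-Lipschitz in these parameters, uniformly in its argument.

For $M,M'\succeq I$ and $\|\phi\|\le1$,
$$\big|\|\phi\|^2_{M^{-1}}-\|\phi\|^2_{M'^{-1}}\big|\le\|M^{-1}(M'-M)M'^{-1}\|\le\|M-M'\|.$$
On $[0,\infty)$, the maps $q\mapsto1/\max\{1,\beta\sqrt q\}$ and $q\mapsto\min\{1,\alpha q\}$ are $K$-Lipschitz. The remaining operations are norms, maxima, sums of $K^{O(1)}$ terms, and products of quantities bounded by $K^{O(1)}$, nested to constant depth. Finally, $G\mapsto W_G$ is $1$-Lipschitz in supremum norm, and squaring is $2$-Lipschitz on $[0,1]$.

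Partition each parameter box into cells of side $K^{-c}$, for a large universal $c$. From every cell that yields a member of $\mathcal V$, pick one such member. These functions form the cover. ∎

**Lemma 13 (Good event).** *The good event has probability at least $1-\delta$.*

*Proof.* We use four concentration events, each failing with probability at most $\delta/5$, and show that together they imply $E_1,\dots,E_4$. Lemma 4 then gives $E_5$ at a further cost of $\delta/5$.

**Step 1: regression.** For $h<H$ and $V:\mathcal X\to[0,1]$,
$$(\hat\psi_h^k-\psi_h)V=(\Lambda_h^k)^{-1}\Big(\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-P_hV(x_h^\tau,a_h^\tau)\big]-\psi_hV\Big),$$
and $\|\psi_hV\|\le\sqrt d$. Apply Lemma 14 to each $h$ and each member of the cover in Lemma 12. Replacing $V$ by its nearest cover element changes the sum by at most $2$ in norm.

Hence, with probability at least $1-\delta/5$, for all $k\in[K]$, $h<H$ and $V\in\mathcal V$,
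$$\|(\hat\psi_h^k-\psi_h)V\|_{\Lambda_h^k}\le O(dL)\le\frac\beta{8H}. \tag{9}$$
The last inequality holds for large $C$. The same argument without a cover shows that, with probability at least $1-\delta/5$, for all $k,h$,
$$\|\hat\theta_h^k-\theta_h^k\|_{\Lambda_h^k}\le\frac\beta{8H}. \tag{10}$$
Under full information, (10) is trivial.

**Step 2: the event $E_1$.** We show by backward induction on $h$ that, for all $k$,
$$0\le\hat V_h^k\le7(H+1-h)\qquad\text{and}\qquad\hat V_h^k/(7H)\in\mathcal V_1 .$$
This is clear for $h=H+1$. Assume it for $h+1$. Then (9) and (10) give, for all $k$,
$$\|e_h^k\|_{\Lambda_h^k}\le\beta,\qquad\|(\hat\psi_h^k-\psi_h)\hat V_{h+1}^k\|_{\Lambda_h^k}\le\beta,\qquad\big\|(\hat\psi_h^k-\psi_h)[(\hat V_{h+1}^k)^2]\big\|_{\Lambda_h^k}\le7H\beta. \tag{11}$$
Dropping indices,
$$\hat Q=\rho Q-\rho\,\phi^\top e+4-2g+D.$$
Here $0\le\rho Q\le1+P_h\hat V_{h+1}^k$, $|\rho\,\phi^\top e|\le1$, $0\le g\le1$ and $|D|\le1$. Therefore
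$$0\le\hat Q_h^k\le7+P_h\hat V_{h+1}^k\le7(H+1-h).$$
The value $\hat V_h^k(x)$ lies between the minimum and the maximum of $\hat Q_h^k(x,\cdot)$, so it also lies in $[0,7(H+1-h)]$.

Let $G^k=\sum_{\tau\le k}\hat Q_h^\tau$, viewed as a function of $\phi$. The policy update gives $\hat V_h^k=W_{G^k}-W_{G^{k-1}}$. It remains to check that $G^k\in\mathcal G$, which we do by listing its parameters.

- The $m_i$ are the vectors $M^{1/2}v$ of the rank-one updates. They have norm at most $\sqrt K$.
- Group the episodes $\tau\le k$ by the number $j$ of updates contained in $\bar\Lambda_h^\tau$. Then $u_j$ is the sum of $w_h^\tau$ over group $j$, and $t_j$ is twice the size of that group. Since $\|w_h^\tau\|\le8HK$, we have $\|u_j\|\le K^3$.
- If $\mathcal K\cap[k]$ is empty, then $t=4k$ and the last term of $G$ is zero.
- Otherwise $F$ is as in Algorithm 2, and
$$t'=(k-2k_0)\Delta,\quad t=4k+t',\quad u=F\sum_{\tau\in\mathcal K\cap[k]}c_\tau,\quad R=\kappa S_k^{1/2}F,\quad R'=\kappa\sqrt KF.$$

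In the last case, Lemma 10 gives $\|F\|\le\beta\epsilon\sqrt K\le\sqrt K$, $\kappa\le\sqrt K$ and $\|S_k\|\le K^2$. So all parameters have norm at most $K^3$. This completes the induction and proves $E_1$.

**Step 3: the event $E_2$.** Fix $h$ and let $Y_k=n_h^k(x_h^k,a_h^k)^2\in[0,1]$. Lemmas 11 and 16 give $\sum_kY_k\le4d\log(K+1)\le8dL$.

Let $U=\sum_k\mathbb E_k[(n_h^k)^2]$. Apply Lemma 15 with failure probability $\delta/(5H)$, so that $\Gamma\le2L$. It gives
$$U\le8dL+2\sqrt{U\Gamma}+2\Gamma\le8dL+U/2+4\Gamma .$$
Thus $U\le32dL$. A union bound over $h$ proves $E_2$ with probability at least $1-\delta/5$.

For the remaining steps, suppose that $K$ is large.

**Step 4: (R1), (R2) and $E_4$.** Let $k\in\mathcal K$. Since $\bar\Lambda_h^{k_0+1}\preceq\Lambda_h^k$,
$$\|\tilde e_k\|=\frac r\beta\,\|e_h^k\|_{\bar\Lambda_h^{k_0+1}}\le r.$$
This is (R1).

Where $\chi=0$, (R2) is trivial. Where $\chi>0$, we have $\|\phi\|_{(\Lambda_h^k)^{-1}}\le r/\beta$. There (11) gives $|\phi^\top e_h^k|\le r$, and hence $|y_k|\le7H+r\le8H$. A loss in $[0,1]$ has variance at most $1/4$, so the conditional second moment of $y_k$ is at most
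$$\tfrac12+2\mathbb V_h\hat V_{h+1}^k+r^2\le1+2\mathbb V_h\hat V_{h+1}^k .$$
By (11), the variance estimate inside $s_k$ differs from $\mathbb V_h\hat V_{h+1}^k$ by at most $7Hr+r(14H+r)\le1$. Hence, where $\chi>0$,
$$1+2\mathbb V_h\hat V_{h+1}^k\le s_k\le5+2\mathbb V_h\hat V_{h+1}^k.$$
This proves (R2).

By (R1), $f_h/(2Kr)$ takes values in $[0,1]$. It belongs to $\mathcal V_3$, with the matrix $F$ of step $h$ and
$$u=\frac{F\sum_{k\in\mathcal K}(c_k-\tilde e_k)}{2Kr},\qquad t=\frac{\kappa\sqrt K}{2Kr},\qquad R=\frac{\kappa S_K^{1/2}F}{2Kr}.$$
These parameters are in range because $2Kr\ge1$. So (9), at episode $k_0+1$, gives $E_4$.

**Step 5: (R3).** Condition on the first $k_0$ episodes. This fixes $z$ at every step, and all windows lie after episode $k_0$ because $N\le k_0$. Consider the functions
$$f=u^\top z\qquad\text{and}\qquad f=\frac{(u^\top z)(v^\top z)}{3+2\big(\phi^\top w-(\phi^\top w')^2\big)_+},$$
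where $u,v$ are unit vectors and $\|w\|,\|w'\|\le K^3$. They are bounded by $1$ and are $K^{O(1)}$-Lipschitz in their $O(d)$ parameters. So they have a $(1/K)$-cover of size $\exp(O(d\log K))$.

Apply Lemma 15 to every cover element, window and step, with total failure probability $\delta/5$. Then $\Gamma=O(dL)$, so $\Gamma/N=O(\epsilon^2/C)$. For large $C$ we obtain, for all such $f$, all $h$ and all $k\in\mathcal K$,
$$\Big|\frac1N\sum_{\tau=k-N}^{k-1}\big(f(x_h^\tau,a_h^\tau)-\mathbb E_\tau[f]\big)\Big|\le\frac\epsilon{16}\Big(\frac1N\sum_{\tau=k-N}^{k-1}\mathbb E_\tau[f^2]\Big)^{1/2}+\frac{\epsilon^2}4. \tag{12}$$
Passing from the cover to a general $f$ changes the left side by at most $2/K$ and the square root by at most $1/K$. Both changes are absorbed, since $1/K\le1/N\le\epsilon^2/C$.

On $E_1$, one policy update changes each log-probability by at most $7\eta H$. For $\tau$ in the window, the log-probabilities of any trajectory under $\pi^\tau$ and $\pi^k$ thus differ by at most $7\eta H^2N$. By (1), this is at most $\epsilon/16$. Consequently,
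$$|\mathbb E_\tau[f]-\mathbb E_k[f]|\le\frac\epsilon8\sqrt{\mathbb E_k[f^2]},\qquad\mathbb E_\tau[f^2]\le2\,\mathbb E_k[f^2].$$
Combining these with (12) gives
$$\Big|\frac1N\sum_{\tau=k-N}^{k-1}f(x_h^\tau,a_h^\tau)-\mathbb E_k[f]\Big|\le\frac\epsilon4\Big(\sqrt{\mathbb E_k[f^2]}+\epsilon\Big). \tag{13}$$

Taking $f=u^\top z$ in (13) gives $\|\hat\mu_k-\mu_k\|\le\epsilon$.

Next take $f=(u^\top z)(v^\top z)/s_k$. This function is in the class, because $z=0$ where $\chi=0$, and the two regression vectors in $s_k$ have norm at most $49H^2K\le K^3$. It satisfies $\mathbb E_k[f^2]\le\|u\|^2_{\Sigma_k}$. So for all unit $u,v$,
$$|u^\top(\hat\Sigma_k-\epsilon^2I-\Sigma_k)v|\le\frac\epsilon4\big(\|u\|_{\Sigma_k}+\epsilon\big).$$
With $v=u$, this yields $\|u\|^2_{\hat\Sigma_k}\ge\frac12(\|u\|^2_{\Sigma_k}+\epsilon^2)$. Hence $\Sigma_k\preceq2\hat\Sigma_k$ and $\|u\|_{\Sigma_k}+\epsilon\le2\|u\|_{\hat\Sigma_k}$. Since also $\epsilon\le\|u\|_{\hat\Sigma_k}$,
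$$|u^\top(\hat\Sigma_k-\Sigma_k)v|\le\frac\epsilon2\|u\|_{\hat\Sigma_k}+\epsilon^2\le2\epsilon\|u\|_{\hat\Sigma_k}.$$
By homogeneity, (R3) holds. This proves $E_3$ and the lemma. ∎

## Appendix B: Lower bound

The construction adapts the hypercube instance of Zhou et al. (2021). It places a smaller hypercube at each of several states.

*Proof of Theorem 3.* Let
$$p=\min\{\lfloor\log_2A\rfloor,d-2\},\qquad m=\Big\lfloor\frac{d-2}p\Big\rfloor,\qquad\gamma=\frac18\sqrt{\frac m{HK}} .$$
Then $d/4\le mp\le d$ and $p\ge\frac12\min\{d,\log A\}$. Since $K\ge d^2H$, we also have $p\gamma\le1/(4H)$.

**The instances.** Identify the actions with $\{\pm1\}^p$, with repetitions if needed. The states are $0,1,\dots,m$, and $x_1=1$. State $0$ is absorbing and has loss $0$. All other states have loss $1$.

An instance is given by vectors $\omega_{h,i}\in\{\pm1\}^p$. At step $h$, action $a$ in state $i\ge1$ leads to state $0$ with probability
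$$\frac1{2H}+\gamma\,\omega_{h,i}^\top a\in\Big[\frac1{4H},\frac3{4H}\Big].$$
Otherwise it leads to a uniformly random state in $[m]$.

To see that this is a linear MDP, let $\omega_h\in\mathbb R^{mp}$ stack the vectors $\omega_{h,i}$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^m$. Padding with zeros to dimension $d$, take
$$\phi(i,a)=\Big(\tfrac1{\sqrt2},\,0,\,\tfrac{\mathbf e_i\otimes a}{\sqrt{2p}}\Big),\qquad\phi(0,a)=(0,1,0),\qquad\theta_h=(\sqrt2,0,0),$$
$$\psi_h(0)=\Big(\tfrac{\sqrt2}{2H},\,1,\,\gamma\sqrt{2p}\,\omega_h\Big),\qquad\psi_h(i)=\frac1m\Big(\sqrt2\big(1-\tfrac1{2H}\big),\,0,\,-\gamma\sqrt{2p}\,\omega_h\Big).$$
The features have unit norm, and $\|\sum_x|\psi_h(x)|\|^2=3+8mp^2\gamma^2\le4\le d$.

**The cost of a wrong sign.** Every policy avoids state $0$ throughout an episode with probability at least $(1-\frac3{4H})^H\ge\frac14$. For $2\le h\le H/2$, each state $i\ge1$ is therefore visited at step $h$ with probability between $1/(4m)$ and $1/m$.

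The optimal loss-to-go at step $h+1$ is the same at all states $i\ge1$, and it is at least $(H-h)/4\ge H/8$. Each coordinate with $a_j\ne\omega_{h,i,j}$ lowers the absorption probability by $2\gamma$. The regret of episode $k$ is the expected sum of the optimality gaps along its trajectory, so it is at least
$$\frac{\gamma H}{16m}\sum_{h=2}^{\lfloor H/2\rfloor}\sum_{i=1}^m\sum_{j=1}^p\pi_h^k(a_j\ne\omega_{h,i,j}\mid i).$$

**Testing a sign.** Flipping $\omega_{h,i,j}$ changes the absorption probability by $2\gamma$, and only at step $h$ in state $i$. The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. So each visit contributes at most $32H\gamma^2$ to the KL divergence.

By the chain rule, the divergence between the two laws of the entire interaction is at most $(K/m)\cdot32H\gamma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniformly random $\omega$, each probability in the sum above has expectation at least $1/4$.

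Since $\lfloor H/2\rfloor-1\ge H/5$, the expected regret averaged over $\omega$ is at least
$$\frac{KH^2p\gamma}{320}=\frac{p\sqrt{mH^3K}}{2560}\ge\frac{\sqrt{dpH^3K}}{5120}.$$
Some instance attains at least this average. ∎

## Appendix C: Technical tools

### C.1 Concentration bounds

**Lemma 14** (special case of Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi_\tau\in\mathbb R^d$ be predictable with $\|\phi_\tau\|\le1$. Let $X_\tau$ be martingale differences with $|X_\tau|\le1$, and let $\Lambda^k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta'$, for all $k\le K$,*
$$\Big\|\sum_{\tau<k}\phi_\tau X_\tau\Big\|^2_{(\Lambda^k)^{-1}}\le d\log K+2\log(1/\delta').$$

The next lemma is a standard form of Freedman's inequality.

**Lemma 15.** *Let $X_1,\dots,X_n$ be martingale differences with $|X_\tau|\le2$. Let $U$ be the sum of their conditional variances, and let $\Gamma=\log(4n/\delta')$. With probability at least $1-\delta'$,*
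$$\Big|\sum_\tau X_\tau\Big|\le2\sqrt{U\Gamma}+2\Gamma .$$

*Proof.* For $|\lambda|\le1/2$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ shows that $\exp(\lambda\sum_\tau X_\tau-\lambda^2U)$ has mean at most $1$. Apply Markov's inequality with $\lambda=\pm1/j$ for $j=2,\dots,2n+1$. With probability at least $1-\delta'$, we get $|\sum_\tau X_\tau|\le U/j+j\Gamma$ for all these $j$. Choose $j=\max\{2,\lceil\sqrt{U/\Gamma}\rceil\}$, which is in range because $U\le4n$ and $\Gamma\ge1$. ∎

### C.2 Elliptical potential

**Lemma 16** (consequence of Abbasi-Yadkori et al., 2011, Lemma 11). *For any $\phi_1,\dots,\phi_K\in\mathbb R^d$ of norm at most $1$, with $\Lambda^k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$,*
$$\sum_{k=1}^K\|\phi_k\|^2_{(\Lambda^k)^{-1}}\le2d\log(K+1).$$
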